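# Gradient Low-Rank Projection Is Trapped by Strict Saddles, and Random Projection Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore saves optimizer memory by projecting gradients onto a rank-$r$ subspace that it refreshes periodically by SVD. GaRare uses a random subspace instead. It has been argued that the two methods share a landscape more favorable than that of full-rank training. We show that the choice of subspace can decide whether training succeeds. For every $r$, we construct a one-hidden-layer network whose loss has only global minima and strict saddles at every width $w\ge 4r$. From a small Gaussian initialization and with exact gradients, GaLore converges to a strict saddle of rank $2r$, with probability tending to one as the refresh period grows. In contrast, on every analytic loss, bounded trajectories of GaRare almost surely converge to second-order critical points, even when the saddles are degenerate or non-isolated. With a random projection on both sides, an approximate second-order critical point is reached in polynomial time without added noise, a task on which full-rank gradient descent can need exponential time.

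## 1 Introduction

Optimizer states account for much of the memory needed to train a large language model. LoRA (Hu et al., 2022) reduces them by restricting the weight update to rank $r$. GaLore (Zhao et al., 2024) restricts only the current gradient, and recomputes its subspace by singular value decomposition (SVD) every $T$ steps. Updates from different periods add up, so GaLore is expected to reach the solutions of full-rank training.

Liu et al. (2025) asked which of these methods is least likely to get stuck. They rank GaLore first, arguing that it has no "projected spurious local minima" once the width is at least $2r$. Their argument uses only the rank of the projection, which leads them to GaRare, where a random matrix replaces the SVD.

Their criterion concerns the existence of descending paths. To turn such a criterion into a training guarantee, one must also know that the algorithm does not stop at saddle points. For full-rank gradient descent and strict saddles, this is a theorem of Lee et al. (2016; 2019). The convergence theory of GaLore gives only first-order stationarity (He et al., 2025). Since the SVD follows the directions of steepest descent, one might expect it to find an escape direction at least as reliably as a random subspace does.

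We prove that this expectation is false. Our contributions are the following. First, on a network without spurious minima, GaLore can learn a solution of rank $2r$ and never go beyond it, however wide the network is and however many refreshes follow. This happens from a random start, with exact gradients and any small step size. Second, subspaces that are chosen independently of the iterates and keep exploring never create such a trap on an analytic loss. Third, a two-sided variant of GaRare escapes strict saddles in polynomial time. In the worst case, the resulting order is strict: two-sided random projection, then full-rank gradient descent, then GaLore.

## 2 Background

### 2.1 Neural Network

An input is a matrix $X$ whose columns are tokens in $\mathbb R^d$. The network applies a hidden layer $W\in\mathbb R^{w\times d}$ with quadratic activation to every token and sums the results:
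$$g_W(X)=\|WX\|^2,\qquad \mathcal L(W)=\tfrac14\sum_i\big(g_W(X_i)-y_i\big)^2. \tag{1}$$
Matrix norms are Frobenius norms unless marked otherwise. A critical point is *second-order critical* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise.

### 2.2 GaLore and GaRare

Every $T$ steps, GaLore sets $U\in\mathbb R^{w\times r}$ to the top $r$ left singular vectors of the current gradient. During the following *period* it iterates
$$W\leftarrow W-\eta\,UU^\top\nabla\mathcal L(W). \tag{2}$$
Other optimizers can be run inside the subspace. We use plain gradient steps except in Theorem 4.2.

For a weight matrix with $p$ rows, GaRare replaces $U$ by $R\in\mathbb R^{p\times r}$ with independent $\mathcal N(0,1/p)$ entries. We redraw $R$ if $\|R\|_{\rm op}>3$, which has probability at most $e^{-p/2}$. This makes small steps decrease the loss.

## 3 Related Work

**Low-rank adaptation.** Random gradient projections are used by Flora (Hao et al., 2024), GoLore (He et al., 2025) and GaRare. Thomas (2026) discusses the conflicting empirical evidence on whether the SVD is worth its cost. Jin et al. (2026) survey subspace methods and their first-order guarantees.

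**Theory of neural networks.** Wide quadratic networks are a standard example of a benign landscape (Journée et al., 2010; Du & Lee, 2018). Gradient descent and cyclic block coordinate descent avoid strict saddles from almost every start (Lee et al., 2019). Chen et al. (2023; 2025) prove avoidance for randomized coordinate descent when the saddles have nonsingular Hessians. The continuous symmetries of networks violate this hypothesis, and Theorem 4.3 does not need it. Gradient descent can take exponential time to escape (Du et al., 2017). Polynomial bounds are known with injected noise (Jin et al., 2017; Ren et al., 2023), or under an assumption on the gradient noise (Daneshmand et al., 2018).

**Theory of low-rank adaptation.** Jang et al. (2024) and Nguyen-Chi et al. (2026) study critical points of LoRA. Kang et al. (2026) show that a smoothed gradient-orthogonalization flow avoids strict saddles in matrix factorization. The closest negative result is due to He et al. (2025), who make GaLore fail with gradient noise that dominates the SVD, and who prove convergence to stationarity when gradients are exact. Our failure occurs with exact gradients. Our limiting analysis of small initialization follows an idea of Li et al. (2021).

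## 4 Analysis

We first show that the SVD creates attractors that are not minima, and then that random subspaces do not. All proofs are in Appendix A.

### 4.1 Gradient Low-Rank Projection Converges to Strict Saddles

**Theorem 4.1.** *For every $r\ge1$ there is a dataset with $d=4r$ such that, for every width $w\ge4r$, the loss (1) has the following properties.*

*(a) It is coercive, and every critical point is a global minimum or a strict saddle.*

*(b) There is $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$. Initialize with independent $\mathcal N(0,\varepsilon_T^2)$ entries, where $T\varepsilon_T^2\to0$ and $\log(1/\varepsilon_T)=o(T)$; for example, $\varepsilon_T=1/T$. With probability tending to one as $T\to\infty$, GaLore with rank $r$ and period $T$ converges to a strict saddle. The limit has rank $2r$, and its Hessian has $2r(w-2r)$ negative eigenvalues.*

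At large width, almost half of all Hessian eigenvalues at the limit are negative. Implementations often project the shorter side of the matrix. Padding the inputs with zero coordinates makes the hidden side the shorter one without changing the dynamics.

The mechanism is easiest to see for $r=1$. GaLore alternates between two active units, while an unused unit has a small weight $z$ along a direction $e$ of curvature $-\gamma$. At a refresh, the selected unit has gradient $g$ and Hessian block $H$. The SVD tilts the subspace toward the unused unit by $-\gamma z\langle e,g\rangle/\|g\|^2$. Over the period, the selected unit moves by about $-H^{-1}g$ and drags the unused unit along:
$$z\ \longmapsto\ \Big(1+\gamma\,\frac{\langle e,g\rangle\langle e,H^{-1}g\rangle}{\|g\|^2}\Big)z .$$
The two inner products can have opposite signs. The escape coordinate can then shrink faster than the gradient of the active units, so the SVD never selects it.

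This effect depends only on approximately solving the subspace problems.

**Theorem 4.2.** *Consider the loss of Theorem 4.1. For every $K_0$ there are $\xi>0$ and a nonempty open set $\mathcal T$ with the following property. Suppose that in each period, with $G$ the gradient at the refresh, the inner optimizer stays within distance $K_0\|G\|$ of its starting point and ends with $\|U^\top\nabla\mathcal L\|\le\xi\|G\|$. Then GaLore converges to a strict saddle from every point of $\mathcal T$.*

*For suitable $K_0$, $\mathcal T$ and $\tau_0$, the update (2) meets these conditions whenever $\eta\le\eta_0$ and $\eta T\ge\tau_0$. Both statements also hold for all sufficiently close datasets.*

### 4.2 Gradient Random Projection Avoids Strict Saddles

Collect all parameters of an arbitrary model in $x\in\mathbb R^N$, and consider
$$x_{t+1}=x_t-\eta P_t\nabla f(x_t),\qquad 0\preceq P_t\preceq I. \tag{3}$$
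Call the schedule $(P_t)$ *exploring* if there are $c>0$ and nondecreasing integers $\ell(t)=t^{o(1)}$ such that $\sum_{s=t}^{t+\ell(t)-1}P_s^2\succeq cI$ for all large $t$.

**Theorem 4.3.** *Let $f$ be real analytic on an open convex set $\Omega$, with $\|\nabla^2f\|_{\rm op}\le L$ there, and let $0<\eta<1/L$. Fix an exploring schedule. Every trajectory of (3) that stays in a compact subset of $\Omega$ converges to a critical point. The initial points for which this limit is a strict saddle form a Lebesgue null set.*

**Corollary 4.4.** *Let $f$ be as above, with any number of weight matrices. Run GaRare with any rank, any period and $\eta<1/(9L)$, from an independent initialization with a density. Almost surely, if the trajectory stays in a compact subset of $\Omega$, it converges to a second-order critical point. In the setting of Theorem 4.1(b), GaRare and full-rank gradient descent both converge to a global minimum with probability tending to one.*

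### 4.3 Discussion

The loss in Theorem 4.1 has no suboptimal local minima, and its width exceeds $2r$. GaLore and GaRare use the same rank, period and initialization on it, yet only GaRare solves it. The absence of spurious minima therefore does not establish that the two methods behave alike.

The proofs explain the difference. Under a fixed schedule, two nearby trajectories use the same projections. The negative of the Hessian's quadratic form then increases along their difference, as in the invariant-cone method of hyperbolic dynamics, and forces them apart. Under GaLore each trajectory chooses its own subspace, and this feedback can cancel the instability.

## 5 Two-Sided Gradient Random Projection

### 5.1 Algorithm and Theoretical Guarantee

Arrange the parameters in one matrix $W\in\mathbb R^{p\times q}$. At each step draw independent $R\in\mathbb R^{p\times r}$ and $R'\in\mathbb R^{q\times r'}$ as in Section 2.2, and set
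$$W\leftarrow W-\tfrac{\eta}{81}\,RR^\top\nabla f(W)\,R'R'^\top. \tag{4}$$

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $f$ be bounded below, with $\|\nabla^2f\|_{\rm op}\le1$ and an $L_2$-Lipschitz Hessian. Let $\epsilon,\gamma\in(0,1)$, $0<\eta\le c_0(\gamma/pq)^3$ and $\epsilon_1=\min\{\epsilon,\eta^6/L_2\}$. From any $W_0$ with $\nabla f(W_0)\ne0$, the expected number of steps of (4) before it visits a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\gamma I$ is at most*
$$\eta^{-4}\Big(\frac{f(W_0)-\inf f}{\epsilon_1^2}+\log^+\frac1{\|\nabla f(W_0)\|}\Big).$$

At the largest allowed step size, this bound is polynomial. Full-rank gradient descent admits no polynomial bound for this task, even from a random start (Du et al., 2017). So gradient projection can improve on full-rank training, as Liu et al. (2025) anticipated. Here the improvement comes from the randomness of the projection.

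### 5.2 Memory Usage

The projected gradient $R^\top\nabla f\,R'$ has $rr'$ entries, compared with $rq$ for GaRare. Both random matrices can be regenerated from a seed.

## 6 Conclusion

Choosing the subspace by SVD can make GaLore converge to a low-rank saddle on a landscape that full-rank training solves. Random subspaces remove this failure on every analytic loss, and two-sided random subspaces escape saddles in polynomial time.

**Limitations:** The dataset in Theorem 4.1 is constructed, and we do not measure how often the effect occurs in language models. That theorem uses long periods and plain gradient steps, so it does not settle the case $T=1$ or the behavior of Adam from a random start. The polynomial in Theorem 5.1 has large degree.

## A Details of the Proofs

Notation is local to each of A.1, A.2 and A.3. The letter $K$ denotes a constant that may change between lines.

### A.1 Proofs of Section 4.1

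#### A.1.1 The Dataset and Its Landscape

Put $k=2r$, $\delta=2/3$ and $c=25d(d+1)/2$. For small $s>0$ define
$$\kappa=\delta-s,\qquad \omega=\frac{\kappa s}{1+\kappa^2},\qquad \mu=\frac{5\omega/9-2crs^2}{1+cr+\omega},\qquad \gamma=1-\delta^2-\mu .$$
Fix $s$ so small that $\mu>0$. Then $\gamma>0$ too. With $\beta=cr(1+2s^2/\mu)$ and $\rho=\beta/(1+\beta)$, the choice of $\mu$ says
$$\gamma\omega(1-\rho)=\mu. \tag{5}$$

Let $v_\pm=(1,\pm1)^\top/\sqrt2$ and
$$D=\operatorname{diag}(1+\delta,1-\delta),\qquad C=\operatorname{diag}(1+\kappa,1-\kappa),\qquad \Lambda=D-\mu v_-v_-^\top .$$
All three matrices are positive definite, and $\Lambda$ has positive off-diagonal entries. Identify $\mathbb R^d$ with $\mathbb R^2\otimes\mathbb R^k$, and use the same letters for their tensor products with $I_k$.

Let $(E_j)$ be an orthonormal basis of the symmetric $d\times d$ matrices. For each $j$ take two samples with
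$$X_j^\pm X_j^{\pm\top}=\frac{5C\pm D^{1/2}E_jD^{1/2}}{\sqrt2},\qquad y_j^\pm=\frac{5k\pm\langle E_j,D^{-1/2}\Lambda D^{-1/2}\rangle}{\sqrt2}.$$
Such inputs exist because $D\preceq5C$. Up to an additive constant, which we drop, $\mathcal L(W)=\varphi(W^\top W)$ with
$$\varphi(M)=\tfrac14\operatorname{tr}(MDMD)-\tfrac12\langle\Lambda,M\rangle+\tfrac c4(\langle C,M\rangle-k)^2 .$$
Thus $\nabla\mathcal L(W)=WS(W^\top W)$, where
$$S(M)=DMD-\Lambda+\lambda(M)C,\qquad \lambda(M)=c(\langle C,M\rangle-k).$$

*Proof of Theorem 4.1(a).* The function $\varphi$ is strongly convex, so $\mathcal L$ is coercive. Let $W$ be second-order critical. If $W$ has rank $d$, then $S=0$. Otherwise there is a unit vector $a$ with $a^\top W=0$, and the Hessian in direction $ab^\top$ equals $b^\top Sb$. In both cases $S\succeq0$ and $MS=0$, so $M=W^\top W$ minimizes $\varphi$ over the positive semidefinite cone. ∎

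Let $\Omega$ be an open ball containing the unit neighborhood of $\{\mathcal L\le\mathcal L(0)+1\}$. Choose $\eta_0$ so small that $9\eta_0\sup_\Omega\|\nabla^2\mathcal L\|_{\rm op}<1$ and, on this sublevel set, $9\eta_0\|\nabla\mathcal L\|<1$, $I-\eta_0S\succ0$, and the matrices in (7) below have positive entries. All the methods considered then decrease $\mathcal L$ and remain in the sublevel set.

#### A.1.2 The Subspace Problems

During a period, $V=U^\top W$ follows gradient descent on
$$F(V)=\varphi(M_{\rm fr}+V^\top V),$$
where $M_{\rm fr}=W^\top(I-UU^\top)W$ is frozen.

Call a compact manifold $\mathcal M$ of minima *nondegenerate* if the Hessian is positive definite on its normal spaces. Taylor expansion at the nearest point of $\mathcal M$ gives the following *attraction property*. In a neighborhood of $\mathcal M$, the norm $\|\nabla F\|$ is comparable to the distance to $\mathcal M$, and a gradient step multiplies that distance by at most $1-\eta/K$.

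For $\lambda\in\mathbb R$, let $u(\lambda)$ be the nonnegative minimizer of
$$\tfrac14(u^\top Du)^2-\tfrac12u^\top(\Lambda-\lambda C)u,\qquad u\in\mathbb R^2 .$$
It is zero if $\Lambda-\lambda C\preceq0$. Otherwise, by Perron–Frobenius, it is positive and is the only nonzero nonnegative solution of $(\Lambda-\lambda C)u=(u^\top Du)Du$.

The function $\psi(\lambda)=u(\lambda)^\top Cu(\lambda)$ is continuous. It is nonincreasing because it is twice the derivative of the minimum value, which is concave in $\lambda$. We have $u(0)=v_+$ and $\psi(0)=1$. Implicit differentiation gives $(2Dv_+v_+^\top D+\mu v_-v_-^\top)u'(0)=-Dv_++sv_-$, so
$$v_+^\top Du'(0)=-\tfrac12,\qquad v_-^\top u'(0)=s/\mu,\qquad cr\,\psi'(0)=-\beta. \tag{6}$$

Below, $P$ is a rank-$r$ orthogonal projector on $\mathbb R^k$, and $P^\perp=I-P$.

**Lemma A.1.** *Let $\bar u\in\mathbb R^2$ be zero or positive, and let $M_{\rm fr}=\bar u\bar u^\top\otimes P^\perp$. Let $\lambda$ be the unique solution of $\lambda=cr(\psi(\lambda)+\bar u^\top C\bar u-2)$, and suppose $u=u(\lambda)\ne0$.*

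*(a) The minimizers of $F$ form a nondegenerate manifold $\mathcal M$. It is $\{V:V^\top V=uu^\top\otimes P\}$ if $\bar u\ne0$, and the union of these sets over all $P$ if $\bar u=0$.*

*(b) Let $(o_i)$ and $(p_i)$ be orthonormal bases of $\mathbb R^r$ and $\operatorname{range}P$. Gradient descent preserves the linear space $\mathcal S=\{\sum_io_i(z_i\otimes p_i)^\top:z_i\in\mathbb R^2\}$. If it starts in $\mathcal S$ with all $z_i$ positive and $F\le\mathcal L(0)+1$, then every $z_i$ tends to $u$.*

*Proof.* (a) Apply $\frac c4z^2\ge\frac\lambda2z-\frac{\lambda^2}{4c}$ to the last term of $\varphi$. With $\tilde V=VD^{1/2}$, this gives
$$F(V)\ge\tfrac14\|\tilde V^\top\tilde V-J\|^2+\text{const},\qquad J=D^{-1/2}(\Lambda-\lambda C-DM_{\rm fr}D)D^{-1/2},$$
with equality on $\mathcal M$. The top eigenvalue of $J$ is $t=u^\top Du>0$. Its eigenspace is $D^{1/2}u\otimes\mathbb R^k$ if $\bar u=0$. Otherwise it is $D^{1/2}u\otimes\operatorname{range}P$, because $\bar u^\top Du>0$. Hence $\mathcal M$ is exactly the set of minimizers of the lower bound.

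In suitable bases a minimizer is $\tilde V=\sqrt t\,[I_r,0,0]$, where the second block is the rest of the top eigenspace and $J$ equals $J_3\prec tI$ on the third. The second-order term of the lower bound in direction $[\Delta_1,\Delta_2,\Delta_3]$ is
$$t\|\operatorname{sym}\Delta_1\|^2+\tfrac12\operatorname{tr}\Delta_3(tI-J_3)\Delta_3^\top .$$
It vanishes only on the tangent space of $\mathcal M$.

(b) On $\mathcal S$, with $M$ the current Gram matrix, the update is
$$z_i\leftarrow\big[I-\eta\big((z_i^\top Dz_i)D-\Lambda+\lambda(M)C\big)\big]z_i, \tag{7}$$
so the $z_i$ stay positive. The iterates converge to a critical point by Theorem 4.3 with $P_t=I$. Let $\lambda_\infty$ be the limit of $\lambda(M)$.

If $z_i$ has a nonzero limit, that limit is $u(\lambda_\infty)$. If $z_i\to0$, the positive matrix $I+\eta(\Lambda-\lambda_\infty C)$ cannot have Perron eigenvalue above one, so $u(\lambda_\infty)=0$. In either case $z_i\to u(\lambda_\infty)$. Therefore $\lambda_\infty$ solves the equation that defines $\lambda$. ∎

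#### A.1.3 Proof of Theorem 4.2

**Step 1: the saddle.** Split the columns along $v_+\otimes\mathbb R^k$ and $v_-\otimes\mathbb R^k$, and split the rows into $k$ active and $w-k$ unused ones. Put
$$W_*=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad \mathcal X=\Big\{x=\begin{pmatrix}A&B\\0&Z\end{pmatrix}:A=A^\top\Big\}.$$
At $W_*$ we have $S=-\gamma v_-v_-^\top\otimes I$, so $W_*$ is critical.

The space $\mathcal X$ is the normal space to the orbit $O(w)W_*$. Let $\pi$ be the orthogonal projection onto it. A left rotation takes any nearby point $W_*+y$ to $W_*+x$ with $x\in\mathcal X$ and $x=\pi y+O(\|y\|^2)$. The loss and the hypotheses of the theorem are invariant under left rotations.

Write $\hat A=A+\delta\operatorname{sym}B$ and $\theta=\operatorname{tr}\hat A-s\operatorname{tr}B$. In the basis $(v_+,v_-)$, the matrices $D$ and $C$ have unit diagonal, and off-diagonal entries $\delta$ and $\kappa$ respectively. Expanding $\varphi$ gives $\mathcal L(W_*+x)=\mathcal L(W_*)+Q(x)+O(\|x\|^3)$, where
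$$Q(x)=\|\hat A\|^2+\tfrac\mu2\|B\|^2+c\theta^2-\tfrac\gamma2\|Z\|^2 .$$
So the Hessian $H$ has kernel $\mathcal X^\perp$ and $k(w-k)$ negative eigenvalues, and
$$Hx=\begin{pmatrix}2\hat A+2c\theta I&\ 2\delta\hat A+\mu B+2c\kappa\theta I\\0&-\gamma Z\end{pmatrix}. \tag{8}$$

**Step 2: an ideal period.** Let $y_P\in\mathcal X$ have $\hat A=-cP$, $B=(2cs/\mu)P$ and $Z=0$. Then $\theta(y_P)=-\beta$. Define
$$x_P=y_P-\rho\,y_{P^\perp},\qquad \mathcal N=\{t\,x_P:\ t\in\mathbb R,\ \operatorname{rank}P=r\}.$$
We have $\theta(x_P)=-\rho$. By (8), the active rows of $Hx_P$ are $g[P,\kappa P]$ with $g=-2c(1+\rho)$. In particular $Hx_P$ has rank $r$.

For $x$ near $x_P$, let $U$ span the top $r$ left singular space of $Hx$. Let $\Psi(x)$ minimize $Q$ over $x+\mathcal E(U)$, where $\mathcal E(U)=\{\pi(U\Delta):\Delta\in\mathbb R^{r\times d}\}$.

The kernel of $\Delta\mapsto\pi(U\Delta)$ contains $\Xi U^\top W_*$ for all skew $r\times r$ matrices $\Xi$. At $x_P$ it contains nothing else, so $\mathcal E(U)$ has constant dimension nearby. By continuity, $Q$ is positive definite on it. Thus $\Psi$ is smooth and homogeneous of degree one on a conic neighborhood of $\mathcal N\setminus\{0\}$.

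Suppose first that $Z=0$, and let $\tilde P$ be the projector onto the selected active rows. The minimization leaves $\tilde P^\perp\hat A\tilde P^\perp$ and $\tilde P^\perp B$ unchanged, and sets
$$\tilde P\hat A=-c\theta'\tilde P,\qquad \tilde PB=(2cs/\mu)\theta'\tilde P,$$
where $\theta'$ is the new value of $\theta$. The gradient now vanishes on these rows, so the next SVD selects exactly $\tilde P^\perp$. Hence $\Psi^2(x)=\theta'y_{\tilde P}+\theta''y_{\tilde P^\perp}$ with $\theta''=-\beta(\theta'+\theta'')$, that is, $\theta''=-\rho\theta'$. We obtain
$$\Psi^2(x)\in\mathcal N\ \text{ when }Z=0,\qquad \Psi(x_P)=-\rho\,x_{P^\perp}. \tag{9}$$

Now perturb $x_P$ by a small $Z$. By (8), to first order the selected subspace is the graph over $\operatorname{range}P$ of
$$\tau=-\frac{\gamma\kappa}{g(1+\kappa^2)}ZP .$$
At $x_P$ the change in $B$ is $(\rho^2-1)(2cs/\mu)P=g(1-\rho)(s/\mu)P$. The unused rows move by $\tau$ times the movement of the active rows. By (5), the first-order change in $Z$ is
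$$-\frac{\gamma\omega(1-\rho)}{\mu}ZP=-ZP .$$
The next period removes $ZP^\perp$ in the same way. By the symmetry $Z\mapsto-Z$, the active coordinates do not depend on $Z$ to first order. So the derivative of $\Psi^2$ at $x_P$ vanishes on all $Z$-directions. Together with (9), this gives, uniformly in $P$,
$$\operatorname{dist}\big(\Psi^2(x_P+h),\mathcal N\big)=O(\|h\|^2),\qquad \Psi^2(x_P+h)=\rho^2x_P+O(\|h\|).$$

Let $\mathcal K_\nu=\{x:\operatorname{dist}(x,\mathcal N)<\nu\|x\|\}$. For a small fixed $\nu$ and all $x\in\mathcal K_\nu$, it follows that
$$\Psi^2(x)\in\mathcal K_{\nu/2},\qquad \frac{\rho^2}{2}\le\frac{\|\Psi^2(x)\|}{\|x\|}\le\frac{1+\rho^2}{2}. \tag{10}$$

**Step 3: an actual period.** Start at $W_*+x$, with $x$ small and in the domain of $\Psi$. The gradient is $Hx+O(\|x\|^2)$, so the actual subspace $U$ differs from the ideal one by $O(\|x\|)$. By hypothesis, the displacement $\Delta W$ is $O(\|x\|)$ and
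$$\|U^\top H(x+\pi\Delta W)\|=O(\xi\|x\|+\|x\|^2).$$
Since $Q$ is uniformly positive definite on $\mathcal E(U)$, the new normal coordinate is $\Psi(x)+O((\xi+\|x\|)\|x\|)$. After two periods it is $\Psi^2(x)$, up to an error of the same order.

By (10), for small $\xi$ and $\varrho$, two periods map the open set
$$\mathcal T=\{O(W_*+x):O\in O(w),\ x\in\mathcal K_\nu,\ \|x\|<\varrho\}$$
into itself and contract $\|x\|$ by a fixed factor. The displacements are summable, so $W$ converges to a point of the saddle orbit $O(w)W_*$.

**Step 4: gradient steps and nearby data.** In these periods, $M_{\rm fr}$ is close to $v_+v_+^\top\otimes P^\perp$ for some $P$. Lemma A.1(a) with $\bar u=v_+$ gives a nondegenerate $O(r)$-orbit of minimizers. It persists for nearby $M_{\rm fr}$ by the implicit function theorem, because $F$ is always $O(r)$-invariant. The attraction property bounds the displacement by $K\|G\|$ and the final projected gradient by $Ke^{-\eta T/K}\|G\|$, as required.

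For nearby data, the nondegenerate critical point on $W_*+\mathcal X$ persists, and it still has $Z=0$ by symmetry. Its orbit has the same dimension, and $H$, $\pi$ and $\Psi$ change continuously. Step 3 tolerates small relative errors in (10), so the argument applies unchanged. ∎

#### A.1.4 Proof of Theorem 4.1(b)

Write $\varepsilon=\varepsilon_T$ and $W_0=\varepsilon N$, with $N$ standard Gaussian. We show that for almost every $N$ and all large $T$, GaLore lies in $\mathcal T$ at some refresh. All limits are taken as $T\to\infty$ unless stated otherwise.

**The limiting sequence.** Put $u_0=0$. Let $\lambda_{j+1}$ solve the equation of Lemma A.1 with $\bar u=u_j$, and put $u_{j+1}=u(\lambda_{j+1})$. With $h_j=cr(1-u_j^\top Cu_j)$, this reads
$$\lambda_{j+1}+h_{j+1}=-h_j,\qquad h_0=cr .$$
By (6) and the monotonicity of $\psi$, the numbers $\lambda_j$ and $h_j$ have the same sign. So the $\lambda_j$ are nonzero, their signs alternate starting from $\lambda_1<0$, and $|h_{j+1}|=|h_j|-|\lambda_{j+1}|$. In particular $|h_j|<cr$ for $j\ge1$, so $u_j\ne0$. As $j\to\infty$, we get $\lambda_j\to0$ and, by (6), $\lambda_j/\lambda_{j-1}\to-\rho$.

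Consider the Gram matrix
$$M_j(P)=u_{j-1}u_{j-1}^\top\otimes P+u_ju_j^\top\otimes P^\perp .$$
By (6), it corresponds to the normal coordinate $(\lambda_{j-1}y_P+\lambda_jy_{P^\perp})/(2c)+O(\lambda_{j-1}^2)$. For large fixed $j$ this is a point of $\mathcal T$. The set $\mathcal T$ is open and rotation invariant. It therefore suffices to prove, for each fixed $j\ge2$, that the Gram matrix after $j$ periods tends to some $M_j(P)$.

**Leaving the origin.** For $j=0,1$ put $S_j=S(u_ju_j^\top\otimes P^\perp)$. The values of $\lambda(M)$ here are $-ck$ and $\lambda_1$, both negative. The top eigenvalue of $-S_j$ is therefore positive. As in Lemma A.1, its eigenspace is $\mathcal E_0=\zeta_0\otimes\mathbb R^k$ or $\mathcal E_1=\zeta_1\otimes\operatorname{range}P$, with $\zeta_0,\zeta_1\in\mathbb R^2$ positive. Let $\Pi_j$ be the projector onto $\mathcal E_j$.

**Lemma A.2.** *Let $j\in\{0,1\}$. Suppose a period starts with $M_{\rm fr}=u_ju_j^\top\otimes P^\perp+O(\varepsilon^2)$, $V_0=O(\varepsilon)$ and $V_0\Pi_j/\varepsilon\to Y$, where $Y$ has rank $r$. If $j=0$, define $P$ by requiring $Y$ to have row space $\zeta_0\otimes\operatorname{range}P$. Then $V_T^\top V_T\to u_{j+1}u_{j+1}^\top\otimes P$, and $V_T$ is within $O(\varepsilon^2)$ of the manifold $\mathcal M$ of Lemma A.1.*

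*Proof.* Let $a=\|I-\eta S_j\|_{\rm op}>1$ and $b_t=\varepsilon a^t$. We have
$$V_{t+1}=V_t(I-\eta S_j)+O\big((\varepsilon^2+\|V_t\|^2)\|V_t\|\big).$$
While $b_t$ is below a small constant, induction gives
$$V_t=V_0(I-\eta S_j)^t+O\big(b_t(\varepsilon^2t+b_t^2)\big).$$
Let $t_*=o(T)$ be the last such time. Every subsequence has a further subsequence along which $b_{t_*}\to b>0$ and $V_{t_*+i}\to\bar V_i$ for all $i\in\mathbb Z$. The limit is a gradient descent orbit for the unperturbed $F$, and $\bar V_i=ba^iY+O(a^{3i})$ as $i\to-\infty$.

The SVD of $Y$ defines a space $\mathcal S$ as in Lemma A.1(b), which contains $Y$ with positive coordinates. Since $\mathcal S$ is invariant, for $i\le0$ we have
$$\operatorname{dist}(\bar V_{i+1},\mathcal S)\le(a+Ka^{2i})\operatorname{dist}(\bar V_i,\mathcal S).$$
These distances are $O(a^{3i})$, so iterating from $-\infty$ shows that they vanish. By Lemma A.1(b), $\bar V_i$ converges to a point of $\mathcal M$ with the asserted Gram matrix.

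Fix a large $i$. From time $t_*+i$ on, the distance $d_t$ to $\mathcal M$ satisfies $d_{t+1}\le(1-\eta/K)d_t+K\varepsilon^2$, and each step has length $O(d_t+\varepsilon^2)$. Since $\log(1/\varepsilon)=o(T)$, we get $d_T=O(\varepsilon^2)$. The remaining displacement is $O(d_{t_*+i}+T\varepsilon^2)$. Let $T\to\infty$ and then $i\to\infty$. ∎

**The first period.** We have $\nabla\mathcal L(W_0)/\varepsilon\to NS_0$, and $S_0$ is invertible. Since $w\ge d$, the matrix $S_0N^\top NS_0$ has a density on the positive definite cone. Almost surely its eigenvalues are distinct, and its top $r$-dimensional eigenspace $\mathcal V$ projects injectively to $\mathcal E_0$. Write $\Pi_0\mathcal V=\zeta_0\otimes\operatorname{range}P_1$.

Lemma A.2 applies. After the first period, $V_T=V^\circ+O(\varepsilon^2)$, where $V^{\circ\top}V^\circ=u_1u_1^\top\otimes P_1'$ and $P_1'\to P_1$. The loss is invariant under rotations of $\mathbb R^k$. After a rotation tending to the identity, we may assume $P_1'=P_1$.

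**The second period.** Take $P=P_1^\perp$. Let $U_1$ be the first subspace, and let $N'$ be the limit of $(I-U_1U_1^\top)N$. Since $V^\circ S_1=0$, the gradient is $O(\varepsilon^2)$ on the rows $U_1$, and $\nabla\mathcal L/\varepsilon\to N'S_1$.

Conditionally on $\mathcal V$, which determines $S_1$, the matrix $S_0N'^\top N'S_0$ has a density among positive definite forms on $\mathcal V^\perp$. Hence $S_1N'^\top N'S_1$ has a density among such forms on $\mathcal Z=S_1S_0^{-1}\mathcal V^\perp$.

We claim that $\Pi_1\mathcal Z=\mathcal E_1$. Otherwise some nonzero $e\in\mathcal E_1$ is orthogonal to $\mathcal Z$, which means $e\in S_0\mathcal V$. Then $\Pi_0e\in\zeta_0\otimes\operatorname{range}P_1$. But $\Pi_0e$ is a nonzero element of $\zeta_0\otimes\operatorname{range}P_1^\perp$, because $\zeta_0^\top\zeta_1>0$. This proves the claim.

Almost surely, therefore, $N'S_1$ has a gap after its $r$-th singular value, and its top right singular space projects onto $\mathcal E_1$. The new subspace $U_2$ converges and satisfies $U_2^\top U_1=O(\varepsilon)$. So $V_0=U_2^\top W=O(\varepsilon)$ and $M_{\rm fr}=u_1u_1^\top\otimes P_1+O(\varepsilon^2)$. Since $V^\circ\Pi_1=0$, the limit of $V_0\Pi_1/\varepsilon$ has rank $r$. By Lemma A.2, the Gram matrix after two periods tends to $M_2(P_1)$.

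**Later periods.** At a point with Gram matrix $M_j(P)$, $j\ge2$, the gradient vanishes on the rows of the $P^\perp$ block. On a row $u_{j-1}\otimes p$ of the other block, it equals $(\lambda_j-\lambda_{j-1})Cu_{j-1}\otimes p\ne0$. The gradient has rank exactly $r$, and the SVD selects this block.

By continuity, the actual period has $M_{\rm fr}\to u_ju_j^\top\otimes P^\perp$ and $V_0^\top V_0\to u_{j-1}u_{j-1}^\top\otimes P$. By Lemma A.1(b), the limiting inner trajectory enters the attracting neighborhood of $\mathcal M$ in finitely many steps. The actual trajectory does the same, and by the attraction property it ends within $o(1)$ of $\mathcal M$. The Gram matrix therefore tends to $M_{j+1}(P^\perp)$, which completes the induction. ∎

### A.2 Proofs of Section 4.2

#### A.2.1 Proof of Theorem 4.3

Fix a compact convex set $\Omega_0\subset\Omega$ containing the trajectories under consideration. A *window* runs from $t$ to $t'=t+\ell$, where $\ell=\ell(t)$. Sums over $s$ range over $t\le s<t'$.

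**Step 1: a convergence rate.** Each step decreases $f$ by at least $\|x_{s+1}-x_s\|^2/(2\eta)$. Let $a_t=f(x_t)-\lim_u f(x_u)$. For large $t$,
$$c\|\nabla f(x_t)\|^2\le\sum_s\|P_s\nabla f(x_t)\|^2\le K\ell^2\sum_s\|x_{s+1}-x_s\|^2\le K\ell^2(a_t-a_{t'}).$$
By the gradient inequality of Łojasiewicz (1965) and compactness, there is $\vartheta\in(\frac12,1)$ with $a_t^\vartheta\le K\|\nabla f(x_t)\|$ for large $t$.

Unless the trajectory is eventually constant, $a_t^{1-2\vartheta}$ therefore increases by at least $1/(K\ell^2)$ per window. Hence $a_t\le t^{-1-4\alpha}$ for some $\alpha>0$ and all large $t$. The path length over $[t,2t]$ is at most $\sqrt{2\eta ta_t}$. So the trajectory converges to a critical point $x_\infty$, and
$$\|x_t-x_\infty\|\le t^{-\alpha}\quad\text{for all large }t. \tag{11}$$

**Step 2: two trajectories.** Fix $\alpha,\gamma>0$. Let $t_0$ be large in terms of these, $\Omega_0$ and the schedule. Suppose $x_t$ and $x_t'$ both satisfy (11) from time $t_0$, each with its own limit. Suppose $H=\nabla^2f(x_\infty)$ has no eigenvalue in $(-\gamma,0)$. Put $h_t=x_t'-x_t$ and $Q_t=-h_t^\top Hh_t$, so that $\gamma Q_t\le\|Hh_t\|^2$. We claim that the following is impossible:
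$$0<\|h_{t_0}\|\le t_0^{-\alpha},\qquad Q_{t_0}\ge\tfrac\gamma2\|h_{t_0}\|^2. \tag{12}$$

Assume (12). We prove by induction over windows that, for a constant $K_1\ge\sqrt{2/\gamma}$,
$$Q_t\ge Q_{t_0},\qquad \|h_t\|\le K_1\ell(t)^{3/2}\sqrt{Q_t},\qquad \|h_t\|\le t^{-\alpha/2}. \tag{13}$$
The first and last bounds are incompatible as $t\to\infty$, so this proves the claim.

By (11) and (13), $\|h_s\|\le5t^{-\alpha/2}$ throughout the window, including at $t'$. Thus
$$\nabla f(x_s')-\nabla f(x_s)=Hh_s+e_s,\qquad \|e_s\|\le Kt^{-\alpha/2}\|h_s\| .$$
Let $\Delta_s=h_{s+1}-h_s=-\eta P_s(Hh_s+e_s)$, $E=\sum_s\|\Delta_s\|^2$ and $R=\sum_s\|e_s\|^2$. Since $\|h_s-h_t\|^2\le\ell E$ and $\ell=t^{o(1)}$,
$$R\le Kt^{-\alpha}\ell\,(\|h_t\|^2+\ell E)=o(1)\,(Q_t/\ell^2+E).$$
Exploration gives
$$c\gamma Q_t\le\sum_s\|P_sHh_t\|^2\le K(\ell^2E+R).$$
For large $t_0$, these two bounds imply $Q_t\le K\ell^2E$ and $R=o(E)$, with $K$ independent of $K_1$.

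Because $P_s\succeq P_s^2$,
$$Q_{s+1}-Q_s\ge(2/\eta-L)\|\Delta_s\|^2-2\|e_s\|\|\Delta_s\|\ge\frac{\|\Delta_s\|^2}{2\eta}-2\eta\|e_s\|^2 .$$
So $Q_{t'}\ge Q_t+E/(4\eta)$, and therefore $\sqrt{Q_{t'}}-\sqrt{Q_t}\ge\sqrt E/(K\ell)$. It follows that
$$\|h_{t'}\|-\|h_t\|\le\sqrt{\ell E}\le K\ell^{3/2}\big(\sqrt{Q_{t'}}-\sqrt{Q_t}\big).$$
With $K_1\ge K$, the first two bounds in (13) hold at $t'$. Finally,
$$\frac{\sqrt\gamma\,\|h_{t'}\|}{K_1\ell(t')^{3/2}}\le\|Hh_{t'}\|\le2Lt^{-\alpha}+Kt^{-\alpha/2}\|h_{t'}\|,$$
which gives the third bound.

**Step 3: the null set.** Fix $\Omega_0,\alpha,\gamma,t_0$ as above and a unit vector $v$. Consider the Borel set of states at time $t_0$ whose trajectories stay in $\Omega_0$, satisfy (11) from $t_0$, and have a limiting Hessian $H$ with no eigenvalue in $(-\gamma,0)$ and $v^\top Hv\le-\gamma/2$. By Step 2, this set meets every line parallel to $v$ in a discrete set. It is null by Fubini's theorem.

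Each update is a local diffeomorphism on $\Omega$, because $\eta L<1$. So the corresponding initial points also form a null set. Countably many choices of $(\Omega_0,\alpha,\gamma,t_0,v)$ cover all trajectories in question that converge to strict saddles. ∎

#### A.2.2 Proof of Corollary 4.4

GaRare is (3) with step size $9\eta$, where $P_t$ acts on each weight matrix by $RR^\top/9$. These operators are independent across periods, and $\mathbb EP_t^2\succ0$. By the law of large numbers, some fixed number of periods gives $\sum P_t^2\succeq cI$ with probability at least $1/2$. By Borel–Cantelli, the schedule is almost surely exploring, with $\ell(t)=O(\log t)$. Apply Theorem 4.3 conditionally on the schedule.

In the setting of Theorem 4.1(b), we have $\mathcal L(W_0)\le\mathcal L(0)+1$ with probability tending to one. The trajectory then stays in that compact sublevel set. The last statement follows from Theorem 4.1(a), taking $P_t=I$ for full-rank training. ∎

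### A.3 Proof of Theorem 5.1

Write the update as $W_{t+1}=W_t-\eta P_tg_t$, with $g_t=\nabla f(W_t)$ and $0\preceq P_t\preceq I$. By rotation invariance, $\mathbb EP_t=\theta I$, and $\theta\ge1/(Kpq)$. All constants in this proof are absolute, and $c_0$ is taken sufficiently small. Note that $f$ never increases and $\|g_{t+1}\|\ge(1-\eta)\|g_t\|$.

**Anti-concentration.** For unit matrices $A,G$, any $b\in\mathbb R$ and any $u>0$,
$$\Pr\big(|\langle A,P_tG\rangle-b|\le u\big)\le K(pq\,u)^{1/4}. \tag{14}$$
To see this, first omit the redrawing. Then $81pq(\langle A,P_tG\rangle-b)$ is a quartic polynomial in standard Gaussian vectors $z_j,z_l'$, with leading part $\sum_{j,l}(z_j^\top Az_l')(z_j^\top Gz_l')$.

By Hermite expansion, its $L^2$ norm is at least the norm of this leading part, where $\|\sum c_\alpha z^\alpha\|^2=\sum\alpha!\,c_\alpha^2$. Different pairs $(j,l)$ involve different monomials. This norm is supermultiplicative on homogeneous polynomials (Beauzamy et al., 1990), so the $L^2$ norm is at least one.

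Carbery & Wright (2001) show that a nonzero Gaussian polynomial $F$ of degree at most four satisfies $\Pr(|F|\le u\|F\|_{L^2})\le Ku^{1/4}$. Redrawing increases probabilities by at most a constant factor. This proves (14).

**Lemma A.3.** *If $0<\|g_0\|\le\eta^6/L_2$ and $\lambda_{\min}(\nabla^2f(W_0))<-\gamma$, then with probability at least $1-K\eta^{3/5}$ the gradient norm reaches $3\|g_0\|$ within $\eta^{-7/5}$ steps.*

*Proof.* Let $H=\nabla^2f(W_0)$ have smallest eigenvalue $-\lambda$, with unit eigenvector $v$. Put $a=1+\eta\theta\lambda$, and let $n$ be the least integer with $a^n\ge\eta^{-4}$. Then $a^n\le2\eta^{-4}$, and the bound on $\eta$ gives $n+1\le\eta^{-7/5}$. For fixed $y$,
$$\mathbb E\|(I-\eta HP_t)y\|^2\le(a^2+\eta^2)\|y\|^2. \tag{15}$$

Let $B=(I-\eta HP_n)\cdots(I-\eta HP_1)$. The variable $v^\top Bv$ has mean $a^n$ and, by (15), variance at most $2\eta^{3/5}a^{2n}$. Outside an event of probability $8\eta^{3/5}$,
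$$\|HB^\top v\|\ge\lambda|v^\top Bv|\ge\gamma\eta^{-4}/2 .$$
The linearized gradient $\hat g=B(I-\eta HP_0)g_0$ satisfies
$$v^\top\hat g=v^\top Bg_0-\eta\langle HB^\top v,P_0g_0\rangle .$$
Since $P_0$ is independent of $B$, (14) gives
$$\Pr(\|\hat g\|\le4\|g_0\|)\le8\eta^{3/5}+K(pq\,\eta^3/\gamma)^{1/4}\le K\eta^{3/5}.$$

Until the gradient norm triples, the true recursion is $g_{t+1}=(I-\eta HP_t)g_t+e_t$, with $\|e_t\|\le9L_2\eta^2(n+1)\|g_0\|^2$. Set $e_t=0$ afterwards. Each $e_t$ is independent of the later projections. By (15), the accumulated error at time $n+1$ has expected norm at most
$$K\eta^{-4}L_2\eta^2(n+1)^2\|g_0\|^2\le K\eta\|g_0\| .$$
If the norm has not tripled by time $n+1$, then either $\|\hat g\|\le4\|g_0\|$ or this error exceeds $\|g_0\|$. Markov's inequality completes the proof. ∎

Now use the nonnegative potential
$$\Phi=\frac{18\,(f-\inf f)}{\eta\theta\epsilon_1^2}+\log^+\frac{\epsilon_1}{\|g\|},$$
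and divide the run into rounds until a round starts at a point of the required kind.

If $\|g\|>\epsilon_1/3$, the round is one step. The expected decrease of $f$ is at least $\eta\theta\|g\|^2/2$. So the first term of $\Phi$ drops by at least one in expectation, while the second rises by at most $2\eta$.

Otherwise Lemma A.3 applies, and the round lasts until the gradient norm triples, or for $\lfloor\eta^{-7/5}\rfloor$ steps if it does not. On success, the second term drops by at least $\log3$. On failure, which has probability at most $K\eta^{3/5}$, it rises by at most $2\eta^{-2/5}$.

Every round thus lowers $\Phi$ by at least $1/2$ in conditional expectation. The expected number of rounds is at most $2\Phi(W_0)$, and each has at most $\eta^{-7/5}$ steps. Since $\theta\ge36\eta$ for small $c_0$, the stated bound follows. ∎
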